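# Hot-Started Iterative Refinement Can Take Exponentially Many Primal Pivots under Every Pivot Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterative refinement solves a linear program (LP) to any accuracy with few calls to a solver of fixed tolerance $\epsilon$. We show that this guarantee does not extend to the number of pivots when the solver is a hot-started primal simplex method that admits only reduced costs below $-\epsilon$. For every $\epsilon\in(0,1)$ and $d\ge2$ we construct an LP with $4d-2$ variables and a starting basis, one pivot away from the optimum, from which every pivot rule needs $2^{d+1}-3$ pivots. This holds in exact arithmetic, even if the solver may be interrupted for a new refinement at any time, provided that the objective is scaled by at most the inverse of the dual violation. For minimum-cost flow problems on $N$ nodes we obtain a lower bound of $2^{\Omega(\epsilon N)}$. It becomes $2^{\Omega(N)}$ for the original algorithm with $\epsilon\le1/3$ and scaling limit at least 6. Conversely, with interruptions, paths of length polynomial in the number of variables and the circuit imbalance exist once $1/\epsilon$ exceeds a fixed polynomial in these two parameters.

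## 1 Introduction

The iterative refinement method of Gleixner, Steffy, and Wolter (2015) computes very accurate LP solutions with an ordinary solver. Each round magnifies the remaining errors and asks the solver for a correction. Its analysis counts rounds, but its speed also depends on the hot start: the simplex method resumes from the previous basis and usually needs few further pivots. In their experiments, an accuracy of $10^{-50}$ cost on average only 3% to 7% more time than a single solve.

It is natural to ask whether a suitable pivot rule would make this efficiency provable. This may look like the open problem of finding a polynomial pivot rule, but there is a difference. A solver with a tolerance ignores small violations, and refinement makes them visible only after the largest violation has been reduced.

Our main contribution is to show that this restriction can leave a single simplex path, of exponential length. The bound therefore holds for all pivot rules, including randomized rules and rules that know the optimal solution. Without a tolerance no such bound is possible, since monotone paths of quasi-polynomial length always exist. The effect occurs even in network flow problems, for which polynomial pivot rules are known. We also determine, up to a polynomial, how small the tolerance must be for short paths to reappear.

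Section 2 fixes notation and reviews related results. Section 3 defines the model and gives the basic construction. Section 4 treats networks, Section 5 gives the upper bound, and Section 6 concludes. All proofs are in Appendix A.

## 2 Previous work

We consider LPs of the form

$$\min\{c^\mathsf{T}x \mid Ax=b,\ x\ge\ell\}, \tag{1}$$

where $A\in\mathbb{Q}^{m\times n}$ has rank $m$. For a basis $\mathcal B$, let $z(\mathcal B)=c-A^\mathsf{T}A_{\mathcal B}^{-\mathsf{T}}c_{\mathcal B}$ be the vector of reduced costs. The *violation* of variable $j$ is $-z_j(\mathcal B)$, and the *dual violation* of the basis is

$$\delta(\mathcal B)=\max\{0,\ \max_j -z_j(\mathcal B)\}.$$

Feasible always means primal feasible. A feasible basis is optimal if $\delta(\mathcal B)=0$. A *pivot* brings a variable of positive violation into a feasible basis and removes a variable chosen by the ratio test.

The *circuit imbalance* $\kappa$ is the largest absolute value of an entry of $A_{\mathcal B}^{-1}A$ over all bases; see Ekbatani et al. (2021). It equals one for totally unimodular matrices.

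### 2.1 Iterative refinement for linear programming

Given a primal–dual solution $x_k,y_k$, Algorithm 2 of Gleixner et al. (2015) solves

$$\min\{\Delta_D(c-A^\mathsf{T}y_k)^\mathsf{T}x \mid Ax=\Delta_P(b-Ax_k),\ x\ge\Delta_P(\ell-x_k)\} \tag{2}$$

with positive scaling factors $\Delta_P,\Delta_D$ and uses the result as a correction. If $\delta_k$ is the dual violation of $y_k$ and $\alpha>1$ is a given scaling limit, the dual factors are

$$\Delta_{D,1}=1,\qquad \Delta_{D,k+1}=\min\{1/\delta_k,\ \alpha\Delta_{D,k}\}. \tag{3}$$

Their Corollary 3.6 shows that the violations decrease geometrically in the number of rounds. Gleixner and Steffy (2020) obtain exact solutions from polynomially many calls to a solver that returns basic solutions. Eifler et al. (2023) add precision boosting to recover from numerical failures. These analyses do not bound the work inside the solver.

Closest to our setting is the work of Graven and Nannicini (2026). They show that the solutions of (2) can grow exponentially with the number of rounds, in particular for a hot-started exact primal simplex method with a tolerance and Bland's rule. We use this solver model with an arbitrary rule, and we count pivots.

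### 2.2 Lower bounds for pivot rules

Klee and Minty (1972) gave the first exponential example for the simplex method, and Zadeh (1973) gave one for networks. Our constructions start from their recursions, the former in the form used by Kitahara and Mizuno (2011).

Recent results cover whole classes of rules. These include steepest-edge and shadow rules (Black 2024) and ranking-based rules (Disser et al. 2025). Black and Xue (2026) construct polytopes on which all coherent monotone paths are exponentially long. Each of these results restricts how the entering variable is selected. We assume only that it passes the tolerance test.

### 2.3 Short simplex paths

From any vertex of a solvable LP, some monotone path with $n^{O(\log n)}$ edges reaches an optimum (Kalai 1992). Orlin (1997) gave a polynomial primal network simplex method. Randomized shadow methods are polynomial on well-conditioned polyhedra (Brunsch et al. 2015, Dadush and Hähnle 2016).

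Bach et al. (2025) use tolerances and bound perturbations to prove a polynomial bound under scaling assumptions. Their method follows auxiliary objectives and is not subject to the entering condition studied here.

## 3 Iterative refinement with a simplex solver

### 3.1 The model

We exclude rounding errors, so that the tolerance is the only imperfection of the solver.

**Assumption 3.1.** *The solver is a primal simplex method in exact arithmetic with tolerance $\epsilon\in(0,1)$, and the following hold.*

1. *A variable may enter only if its reduced cost in the LP being solved is less than $-\epsilon$.*
2. *The initial solve starts from a given feasible basis. Each solve returns the basic solution at which it stops, and the next solve starts from that basis.*
3. *A refinement round that starts from $\mathcal B$ uses a factor $\Delta_D\le1/\delta(\mathcal B)$.*

The pivot rule is arbitrary, and a solve may be interrupted at any basis. By the *original algorithm* we mean the special case in which (3) is used and each solve continues until no variable may enter.

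**Definition 3.2.** A sequence of feasible bases $\mathcal B_0,\dots,\mathcal B_T$ connected by pivots is an *$\epsilon$-refinement path* if, for every $t<T$, the variable entering $\mathcal B_t$ has violation greater than $\epsilon\min_{s\le t}\delta(\mathcal B_s)$.

**Lemma 3.3.** *Under Assumption 3.1, the pivots of all refinement rounds together form an $\epsilon$-refinement path for* (1)*. If the given starting basis has dual violation at most one, the pivots of the initial solve may be included.*

*Proof.* See Appendix A.1. □

Definition 3.2 is unaffected by positive scaling of $c$. If $c$ is scaled so that $\delta(\mathcal B_0)<\epsilon$, the initial solve accepts $\mathcal B_0$ immediately. All pivots counted below then take place during refinement.

Our lower bounds use paths on which one violation is always much larger than the others.

**Lemma 3.4.** *Let $\mathcal B_0,\dots,\mathcal B_L$ be nondegenerate feasible bases connected by pivots, and let $\Gamma>0$. Suppose that for every $t<L$ the variable entering $\mathcal B_t$ has violation at least $\Gamma$, and all other variables have violation at most $\epsilon\Gamma$. Then every $\epsilon$-refinement path from $\mathcal B_0$ to a basis with dual violation less than $\Gamma$ begins with $\mathcal B_0,\dots,\mathcal B_L$.*

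*Proof.* See Appendix A.1. □

### 3.2 The basic construction

In the usual Klee–Minty cube, the reduced cost of a slack has the same absolute value wherever that slack is nonbasic. A fixed threshold therefore hides it either always or never. We need a slack that stays hidden while a lower-dimensional cube is traversed and becomes visible at the end of the traversal. This is achieved by cutting off the last vertex with a nearly parallel inequality.

Fix integers $d\ge2$ and $q\ge3$, and let $\theta=1/q$. For $\xi\in\mathbb R^d$, define the slacks $s_1=\xi_1$ and $s_1'=3-\xi_1$. For each level $i=2,\dots,d$, define

$$\begin{aligned}
s_i&=q(\xi_i-\xi_{i-1}), & u_i&=\theta\,(s_i+3^{i-1}-1-\xi_{i-1}),\\
s_i'&=q(3^i-\xi_i-\xi_{i-1}), & u_i'&=\theta\,(s_i'+3^{i-1}-1-\xi_{i-1}).
\end{aligned} \tag{4}$$

The LP $(P_{d,q})$ minimizes $-\xi_d$ subject to all slacks being nonnegative.

Substituting $\xi_i=s_1+\theta(s_2+\dots+s_i)$ puts it in the form (1), with the $4d-2$ slacks as variables and $3d-2$ equations. Its encoding length is polynomial in $d$ and $\log q$. Let $\mathcal B_0$ be the basis in which $s_1,\dots,s_d$ are nonbasic.

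**Theorem 3.5.** *Let $0<\epsilon<1$, $d\ge2$, and $q\ge\max\{d,2/\epsilon\}$. Then the following hold for $(P_{d,q})$.*

1. *The basis $\mathcal B_0$ is feasible, $\delta(\mathcal B_0)=1$, and one pivot leads from $\mathcal B_0$ to an optimal basis.*
2. *Every $\epsilon$-refinement path from $\mathcal B_0$ to a basis with dual violation less than one has exactly $2^{d+1}-3$ pivots.*
3. *The circuit imbalance is at most $6q^2$.*

*Proof.* See Appendix A.3. □

Thus exponentially many pivots are needed to reduce the initial dual violation by any amount.

**Example 3.6** (Two dimensions)**.** For $d=2$ the feasible region is a hexagon. The table expresses $\xi_2$ in the nonbasic variables, so the coefficients are the violations.

| vertex | $\xi_2$ | entering |
|---|---|---|
| $(0,0)$ | $s_1+\theta s_2$ | $s_1$ |
| $(2,2)$ | $2+(1+\theta)s_2-qu_2$ | $s_2$ |
| $(3,3+\theta)$ | $3+\theta+u_2-(1+\theta)s_1'$ | $u_2$ |
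| $(3,6-\theta)$ | $6-\theta-u_2'+(1+\theta)s_1'$ | $s_1'$ |
| $(2,7)$ | $7-(1+\theta)s_2'+qu_2'$ | $u_2'$ |
| $(0,9)$ | $9-s_1-\theta s_2'$ | none |

Entering $s_2$ at the origin would solve the LP, but its violation $\theta$ is below the tolerance. One pivot later its violation is $1+\theta$, and the shortcut is no longer available.

**Remark 3.7.** Exceeding the bound on $\Delta_D$ by a factor $F$ amounts to replacing $\epsilon$ by $\epsilon/F$. Since the encoding length depends only on $\log q$, even a factor $F=2^{\mathrm{poly}(d)}$, fixed in advance, leaves hard instances of size polynomial in $d$.

## 4 Network flow problems

The preceding construction uses nearly parallel inequalities. We now obtain the same effect with a totally unimodular matrix.

### 4.1 The network

As in Zadeh's example, each level sends flow forward through the previous level and then withdraws it. In his network the path costs grow exponentially. We cancel this growth with pairs of parallel arcs in which the more expensive arc is filled first. Each pair acts as a small concave kink in the cost, too small for the solver to correct.

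Fix an integer $q\ge2$. Let $R_1=2q+3$ and $R_i=2R_{i-1}+2q-1$. The network $G_1$ is a single arc from a source to a sink, with bounds $[0,R_1]$ and cost zero.

To build $G_i$, put $R=R_{i-1}$ and call the $4q+2$ integers $R-1-q,\dots,R+3q$ *thresholds*. The thresholds $\beta_1=R-1$ and $\beta_2=R+2q$ are *heavy* and have weight $\omega_\beta=q$. The others are *light* and have weight $\omega_\beta=-1/2$. Each threshold $\beta$ contributes two arcs:

- a *first arc* with upper bound $\beta$ and cost $-\omega_\beta$;
- a *second arc* with lower bound $0$ and cost $\omega_\beta$.

The two arcs of a light threshold are parallel. These $4q$ pairs are placed in series, leading from a new source to a node $o$. Let $s$ and $t$ be the source and sink of $G_{i-1}$, and let $t'$ be a new sink. The first and second arcs of $\beta_1$ are $(o,s)$ and $(o,t)$. Those of $\beta_2$ are $(t,t')$ and $(s,t')$.

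The minimum-cost circulation problem $(F_{d,q})$ consists of $G_d$ and a return arc of cost $-2q$ from its sink to its source. All unspecified lower and upper bounds are $-(R_d+1)$ and $R_d+1$, respectively. The network has $N=2+(4q+2)(d-1)$ nodes and $2N-2$ arcs, and its bounds are integers with $O(d+\log q)$ bits. Adding slacks for the upper bounds and deleting one redundant equation gives the form (1) with $n<4N$ and $\kappa=1$.

**Theorem 4.1.** *Let $0<\epsilon<1$, $d\ge2$, and $q\ge1/\epsilon$. Then $(F_{d,q})$ has a feasible basis $\mathcal B_0$ with $\delta(\mathcal B_0)=2q$ such that every $\epsilon$-refinement path from $\mathcal B_0$ to a basis with dual violation less than $q$ has at least $2^d$ pivots. For $q=\lceil1/\epsilon\rceil$ this is at least $2^{\epsilon N/10}$.*

*Proof.* See Appendix A.4. □

### 4.2 The original algorithm

If solves are not interrupted, the case $q=2$ suffices, however small the tolerance is.

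**Corollary 4.2.** *Consider the original algorithm with $\epsilon\le1/3$, $\alpha\ge6$, and a dual termination tolerance less than $\epsilon/2$. For every $d\ge2$ there are a minimum-cost flow problem on at most $10d$ nodes and a feasible starting basis for which the initial solve makes no pivot, while the first refinement round makes at least $2^d$ pivots under every pivot rule.*

*Proof.* See Appendix A.5. □

**Remark 4.3.** All basic solutions of these networks are integral, including the infeasible ones. A basis that violates the bounds by less than one is therefore feasible. Allowing such a violation in the ratio test does not change the pivots.

## 5 Short paths for small tolerances

We now show that short refinement paths exist when $\epsilon$ is small compared with $1/n$ and $1/\kappa$. Each round uses $\Delta_D=1/\delta(\mathcal B)$ and stops as soon as a halving of the dual violation is guaranteed.

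Algorithm 1 describes one round. It is a randomized shadow rule. Its analysis adapts the cone-crossing estimate of Dadush and Hähnle (2016), with weights that control the smallest entering violation. The number of rounds is bounded by variable fixing in the manner of Tardos (1986).

> **Algorithm 1:** One interrupted refinement round
>
> **in:** feasible basis $\mathcal B$ with $\delta(\mathcal B)>0$, and $K=n\kappa$
> **out:** feasible basis with at most half the dual violation
>
> 1. Set $\hat c\leftarrow z(\mathcal B)/\delta(\mathcal B)$, $\mathcal B'\leftarrow\mathcal B$, and $\mu\leftarrow1$.
> 2. Set $w_{\mathcal B}\leftarrow0$. Draw the other entries of $w$ independently with density $\max\{0,1-|t-2|\}$.
> 3. Raise $\mu$ as far as possible, up to $6K$, while the reduced costs of $w+\mu\hat c$ at $\mathcal B'$ stay nonnegative.
> 4. If $\mu=6K$, return $\mathcal B'$.
> 5. Pivot into $\mathcal B'$ a variable whose reduced cost is zero for $w+\mu\hat c$ and negative for $\hat c$. Go to line 3.

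**Theorem 5.1.** *Suppose that* (1) *has an optimal solution and that*

$$1/\epsilon\ \ge\ \Lambda:=24\,n^3\kappa^2\ln(6n\kappa).$$

*Then from every feasible basis there is an $\epsilon$-refinement path to an optimal basis with $O(n^4\kappa^2\log^2(n\kappa))$ pivots.*

*Proof.* See Appendix A.6. □

For a suitable $\epsilon=1/\mathrm{poly}(d)$, this theorem applies to the instances of Corollary 4.2. Interrupting and rescaling can therefore save an exponential factor over every pivot rule in the original algorithm.

To compare the bounds, call a pair of exponents $\chi_1,\chi_2\ge0$ *sufficient* if, for some constant $C\ge2$, the condition $1/\epsilon\ge Cn^{\chi_1}\kappa^{\chi_2}$ guarantees $\epsilon$-refinement paths to optimality of length polynomial in $n$ and $\kappa$, from every feasible basis of every solvable LP.

**Corollary 5.2.** *Every pair with $\chi_1>3$ and $\chi_2>2$ is sufficient. No pair with $\chi_1<1$ or $\chi_2<1/2$ is sufficient.*

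*Proof.* See Appendix A.7. □

## 6 Conclusion

The bound on the number of refinement rounds cannot be strengthened to a polynomial bound on hot-started primal pivots. The discovery of a polynomial pivot rule would not change this, because the tolerance removes all short paths. This happens even for network problems and without any rounding error. With interrupted solves, an inverse polynomial tolerance in $n$ and $\kappa$ restores short paths, and a polynomial dependence on both parameters is necessary.

The lower bounds depend on Assumption 3.1 and on a worst-case starting basis. They do not cover interior point solvers, or simplex codes that rescale columns, price with a different objective, or pass through substantially infeasible bases. The exact exponents in Corollary 5.2 remain open.

## Appendix

## A Proofs

### A.1 Lemmas 3.3 and 3.4

The map $x\mapsto\Delta_P(x-x_k)$ preserves feasible bases and ratio tests. Subtracting $A^\mathsf{T}y_k$ from the objective does not change reduced costs, so those of (2) at $\mathcal B$ are $\Delta_Dz(\mathcal B)$. In a round that starts at $\mathcal B_s$, an entering variable thus has violation greater than $\epsilon/\Delta_D\ge\epsilon\delta(\mathcal B_s)$ in (1). In the initial solve the threshold is $\epsilon$, which is at least $\epsilon\delta(\mathcal B_0)$ if $\delta(\mathcal B_0)\le1$. This proves Lemma 3.3.

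For Lemma 3.4, suppose the path has followed $\mathcal B_0,\dots,\mathcal B_t$ with $t<L$. All these bases have dual violation at least $\Gamma$. Hence the path continues, with a variable of violation greater than $\epsilon\Gamma$. Only one variable qualifies. Since $\mathcal B_{t+1}$ is nondegenerate, the ratio test has no tie, and the next basis is $\mathcal B_{t+1}$. □

### A.2 Terminology for the constructions

Consider a polyhedron in an affine space, defined by the nonnegativity of affine functions called slacks. A feasible point is *simple* if its *tight* slacks, those equal to zero, form a coordinate system of the space. When the slacks are the variables of (1), simple points correspond to nondegenerate feasible bases. The reduced costs are the coefficients of the objective in these coordinates.

A *track* is a sequence $v_0,\dots,v_L$ of simple points whose consecutive tight sets differ by one exchange. Among the tight slacks at $v_k$:

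- the *forward* slack is the one that is not tight at $v_{k+1}$, if $k<L$;
- the *backward* slack is the one that is not tight at $v_{k-1}$, if $k>0$;
- all others are *idle*.

Raising the forward slack moves along the segment from $v_k$ to $v_{k+1}$. The ratio test stops at $v_{k+1}$, because the backward slack of that point becomes negative beyond it.

### A.3 Theorem 3.5

We show by induction on $i$ that the slacks of levels $1,\dots,i$ admit a track in $\mathbb R^i$ from $0$ to $(0,\dots,0,3^i)$, with $2^{i+1}-3$ steps and the following properties. Coefficients refer to the expansion of $\xi_i$ in the tight slacks.

(a) Forward slacks have coefficient at least $1$, and backward slacks at most $-1$.

(b) Idle slacks have coefficients of absolute value at most $2\theta$, and at most $\theta$ at the two endpoints.

(c) The first and the last step each increase $\xi_i$ by at least $2$.

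For $i=1$, take the points $0$ and $3$.

Let $v_0,\dots,v_L$ be the track for $i-1$. Write $y=\xi_{i-1}$ and $R=3^{i-1}$. By (a) and (c), $y$ increases along the track and $0\le y(v_k)\le R-2$ for $k<L$. So there is a point $p$ strictly between $v_{L-1}$ and $v_L$ with $y(p)=R-1$. Its tight slacks are the $i-2$ slacks tight at both ends. Together with $y$, they form coordinates of $\mathbb R^{i-1}$.

The first half of the new track is

$$w_k=(v_k,y(v_k))\quad(k<L),\qquad w_L=(p,R-1),\qquad w_{L+1}=(v_L,R+\theta).$$

At these points $s_i'\ge qR-1>1$ and $u_i'\ge\theta(s_i'-1)>0$. The pair $(s_i,u_i)$ equals $(0,\theta(R-1-y))$, $(0,0)$, and $(1,0)$ in the three cases. All points are therefore feasible, and their tight slacks of level $i$ are $\{s_i\}$, $\{s_i,u_i\}$, and $\{u_i\}$, respectively. From (4) we get

$$\begin{aligned}
\xi_i&=y+\theta s_i &&\text{for use at } w_k,\ k<L,\\
\xi_i&=R-1+(1+\theta)s_i-qu_i &&\text{for use at } w_L,\\
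\xi_i&=(1+\theta)y+u_i-\theta(R-1) &&\text{for use at } w_{L+1}.
\end{aligned}$$

Together with $y=R-1+s_i-qu_i$, these identities show that the tight slacks determine all coordinates. Hence the points are simple. The identities also give the coefficients.

- At $w_k$ with $k<L$, the old slacks keep their roles and coefficients, and $s_i$ is idle with coefficient $\theta$.
- At $w_L$, the forward slack is $s_i$ with coefficient $1+\theta$, and the backward slack is $u_i$ with coefficient $-q$. All idle coefficients are zero.
- At $w_{L+1}$, the forward slack will be $u_i$, with coefficient $1$. The old slacks have their roles at $v_L$, with coefficients multiplied by $1+\theta$. The idle ones have absolute value at most $(1+\theta)\theta\le2\theta$.

The reflection $\xi_i\mapsto3^i-\xi_i$ exchanges $s_i$ with $s_i'$ and $u_i$ with $u_i'$, and fixes the other slacks. For $0\le k\le L+1$, let $w_{2L+3-k}$ be the image of $w_k$. The middle step exchanges $u_i$ for $u_i'$. On the second half, coefficients change sign and forward and backward slacks trade roles. This proves (a) and (b).

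The first step increases $\xi_i$ by $y(v_1)\ge2$ if $L>1$, and by $R-1=2$ if $L=1$. The last step is its mirror image, which proves (c). The new track has $2L+3=2^{i+1}-3$ steps, completing the induction.

Now take $i=d$. At the origin, $\xi_d=s_1+\theta(s_2+\dots+s_d)$, so $\delta(\mathcal B_0)=1$. Every feasible point has $\xi_d\le3^d-\xi_{d-1}\le3^d$. The last point of the track is thus optimal, and so is its basis, by nondegeneracy. Its tight set arises from that of the origin by exchanging $s_d$ for $s_d'$. This proves point 1. Point 2 follows from Lemma 3.4 with $\Gamma=1$, since $2\theta\le\epsilon$.

For point 3, fix any basis and a nonbasic slack. Keeping the other $d-1$ nonbasic slacks constant defines a direction $\eta\ne0$, unique up to scaling. The entries of the corresponding tableau column are, up to sign, ratios of slack changes along $\eta$.

The linear part of a slack of level $i\ge2$ is $\pm q(\xi_i-\rho\xi_{i-1})$ with $\rho=\pm1$, or $\pm(\xi_i-\rho\xi_{i-1})$ with $\rho=\pm(1+\theta)$. Join $i-1$ and $i$ if one of the $d-1$ constant slacks has level $i$. This partitions the indices into intervals. The restriction of $\eta$ to any interval also keeps these slacks constant. By uniqueness, $\eta$ is supported on one interval.

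Within that interval, each ratio $\eta_i/\eta_{i-1}$ lies in $\{\pm1,\pm(1+\theta)\}$. Scale the first entry to one. Since $q\ge d$, all nonzero entries satisfy $1\le|\eta_i|\le(1+\theta)^d<3$.

Every slack change is then at most $6q$ in absolute value. Every nonzero change is at least $\theta$ in absolute value, because distinct values of $\rho$ differ by at least $\theta$. Hence $\kappa\le6q/\theta=6q^2$. □

### A.4 Theorem 4.1

Consider the space of flows in $G_i$ that satisfy conservation at all nodes other than its source and sink. Let $f$ be the flow value and $C$ the cost. For now, use only the bounds specified in the definition of $G_i$. At a simple point, a tight slack has *type* $(a,r)$ if its coefficients in $f$ and $C$ are $a$ and $r$.

We show by induction that there is a track from $f=0$ to $f=R_i$, with all arc flows in $[0,R_i]$ and the following properties.

(a) Forward slacks have $a=1$, backward slacks have $a=-1$, and both have $|r|\le q$.

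(b) Idle slacks have $r\ge2q|a|-1$.

(c) The first and the last step each increase $f$ by at least $q+2$ and leave $C$ unchanged.

For $G_1$, take the flows $0$ and $R_1$.

**The points.** Let $v_0,\dots,v_L$ be the track for $G_{i-1}$. Denote flow value and cost in that network by $g$ and $\bar C$, and put $R=R_{i-1}$. Write the flows on the first and second arc of a threshold $\beta$ as $\beta-\sigma_\beta^-$ and $\sigma_\beta^+$. The $\sigma_\beta^\pm$ are the new slacks. Conservation in $G_i$ amounts to

$$\sigma_\beta^+-\sigma_\beta^-=f-\beta\quad\text{for all }\beta,\qquad g=f-\sigma_{\beta_1}^+-\sigma_{\beta_2}^+, \tag{5}$$

and the cost is

$$C=\text{const}+\bar C+\sum_\beta\omega_\beta(\sigma_\beta^-+\sigma_\beta^+). \tag{6}$$

Note that $\sum_\beta\omega_\beta=0$ and $\beta_1+\beta_2=R_i$.

Let $h(\phi)=\min\{\phi,\ \beta_1,\ R_i-\phi\}$. Given a feasible flow $v$ in $G_{i-1}$ and a number $\phi$ with $g(v)=h(\phi)$, let $[v,\phi]$ be its extension by

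$$f=\phi,\qquad\sigma_\beta^\pm=\max\{0,\pm(\phi-\beta)\}.$$

This satisfies (5) and is feasible. If $0\le\phi\le R_i$, its new arc flows lie in $[0,R_i]$.

Every threshold has $R-1-q\le h(\beta)\le R-1$. By (c), there is a point $p_\beta$ strictly between $v_{L-1}$ and $v_L$ with $g(p_\beta)=h(\beta)$. The new track consists of three groups:

$$[v_k,g(v_k)]\ \ (k=0,\dots,L-1),\qquad [p_\beta,\beta]\ \ (\beta\text{ increasing}),\qquad [v_k,R_i-g(v_k)]\ \ (k=L-1,\dots,0).$$

**First group.** Here $f\le R-q-2$ lies below all thresholds. The tight slacks are those of $v_k$ and all $\sigma_\beta^+$. By (5) and (6),

$$f=g+\sigma_{\beta_1}^++\sigma_{\beta_2}^+,\qquad C=\text{const}+\bar C+\sum_\beta2\omega_\beta\sigma_\beta^+.$$

The tight slacks determine the inner flow, then $f$, and then all other slacks, so they form coordinates. The old slacks keep their types. The new ones have type $(1,2q)$ for heavy thresholds and $(0,-1)$ for light ones.

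**Third group.** Here $f\ge R+3q+1$ lies above all thresholds. The tight slacks are those of $v_k$ and all $\sigma_\beta^-$, and

$$f=R_i-g-\sigma_{\beta_1}^--\sigma_{\beta_2}^-,\qquad C=\text{const}+\bar C+\sum_\beta2\omega_\beta\sigma_\beta^-.$$

Again the point is simple. An old type $(a,r)$ becomes $(-a,r)$, in agreement with the reversed order of the $v_k$. The new types are $(-1,2q)$ and $(0,-1)$.

**Second group.** Let $I$ be the set of idle slacks of $v_L$. These are the tight slacks of $p_\beta$, and with $g$ they form coordinates for the inner flow. By (c), the backward slack of $v_L$ has $r=0$. Hence, by (b),

$$\bar C=\text{const}+\sum_{\sigma\in I}r_\sigma\sigma,\qquad r_\sigma\ge-1.$$

At $[p_\beta,\beta]$, the tight slacks are those in $I$, both $\sigma_\beta^\pm$, and one slack $\sigma_\gamma^\circ$ for every other threshold $\gamma$. The latter is $\sigma_\gamma^-$ if $\gamma<\beta$ and $\sigma_\gamma^+$ if $\gamma>\beta$. They determine $f=\beta+\sigma_\beta^+-\sigma_\beta^-$, then all new slacks, then $g$, and finally the inner flow. So the point is simple.

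Put $\pi(\phi)=\sum_\gamma\omega_\gamma\operatorname{sign}(\phi-\gamma)$. For $\gamma\ne\beta$ we have $\sigma_\gamma^-+\sigma_\gamma^+=2\sigma_\gamma^\circ+\operatorname{sign}(\beta-\gamma)(f-\gamma)$. Therefore

$$C=\text{const}+\sum_{\sigma\in I}r_\sigma\sigma+\sum_{\gamma\ne\beta}2\omega_\gamma\sigma_\gamma^\circ+\pi(\beta+\tfrac12)\,\sigma_\beta^+-\pi(\beta-\tfrac12)\,\sigma_\beta^-.$$

Below all thresholds, $\pi$ is zero. It falls by $1$ across each light threshold and rises by $2q$ across each heavy one. In increasing order there are $q$ light thresholds, one heavy, $2q$ light, one heavy, and $q$ light. Hence $|\pi|\le q$.

Thus $\sigma_\beta^\pm$ has $a=\pm1$ and $|r|\le q$, and every other tight slack has $a=0$ and $r\ge-1$.

**The steps.** Within the first and third groups, the exchanges are those of the old track. On entering the second group, the forward slack of $v_{L-1}$ is exchanged for $\sigma^-$ of the smallest threshold. Within that group, $\sigma_\beta^+$ is exchanged for $\sigma_{\beta+1}^-$. On leaving it, $\sigma^+$ of the largest threshold is exchanged for the forward slack of $v_{L-1}$.

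So the sequence is a track, and the types computed above give (a) and (b). If $L>1$, its first and last steps inherit (c) from the first step of the old track. If $L=1$, both increase $f$ by $R_1-1-q=q+2$ and leave $C$ unchanged. This completes the induction.

The numbers of steps satisfy $L_1=1$ and $L_i=2L_{i-1}+4q+1$. Hence $L_d\ge2^d$ for $d\ge2$.

**Closing the network.** The bounds $\pm(R_d+1)$ are never tight on the track. With the return arc the objective is $C-2qf$, so a slack of type $(a,r)$ has violation $2qa-r$. For every $q\ge2$ we obtain:

$$\text{forward slacks have violation at least } q,\text{ and all other variables at most } 1. \tag{7}$$

At the first point, the forward slack has $r=0$ by (c), so $\delta(\mathcal B_0)=2q$. If $q\ge1/\epsilon$, Lemma 3.4 applies with $\Gamma=q$. Finally, $q=\lceil1/\epsilon\rceil$ gives $N\le(4q+2)d\le10d/\epsilon$. □

### A.5 Corollary 4.2

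Let $\Delta=\min\{2/\epsilon,\alpha\}\ge6$ and $\lambda=2\epsilon/(3\Delta)$. Multiply the costs of $(F_{d,2})$ by $\lambda$. Its starting basis then has dual violation $4\lambda\le4\epsilon/9$.

Attach one new node of demand one to an existing node, which receives supply one. Use two parallel arcs with bounds $[0,2]$ and costs $\epsilon/2$ and $0$, and start with the unit on the expensive arc. Pivots on these two arcs are independent of the rest of the network.

The combined basis has dual violation $\epsilon/2$. The initial solve accepts it, the termination test fails, and (3) gives $\Delta_{D,2}=\Delta$. In the next solve, a variable may enter exactly when its unscaled violation exceeds $\epsilon/\Delta=3\lambda/2$.

By (7), forward slacks have violation at least $2\lambda$, and all other variables of $(F_{d,2})$ have violation at most $\lambda$. The solver can therefore neither leave the track nor stop before its end. □

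### A.6 Theorem 5.1

After a translation, assume $\ell=0$. Replace $b$ by $b+A_{\mathcal B_0}(\tau,\tau^2,\dots,\tau^m)^\mathsf{T}$, where $\mathcal B_0$ is the starting basis and $\tau>0$ is sufficiently small. Then $\mathcal B_0$ stays feasible, all feasible bases become nondegenerate, and each pivot of the perturbed LP is a pivot of the original one. Reduced costs do not depend on $b$. We may therefore assume nondegeneracy.

For $j\notin\mathcal B$, let $g(\mathcal B,j)$ be the vector in the kernel of $A$ with support in $\mathcal B\cup\{j\}$ and $j$-th entry one. Its entries are at most $\kappa$ in absolute value, so its $1$-norm is at most $K=n\kappa$. Write $z(\mathcal B,v)$ for the reduced costs of an objective $v$. Then $z_j(\mathcal B,v)=v^\mathsf{T}g(\mathcal B,j)$.

**One round.** In Algorithm 1, the vector $w+\hat c$ is nonnegative and vanishes on $\mathcal B$. Thus the condition in line 3 holds initially. Line 5 preserves it, because the entering variable has reduced cost zero for $w+\mu\hat c$. Every pivot has finite length and strictly decreases $c^\mathsf{T}x$, so no basis repeats.

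Since $\|w\|_\infty\le3$, the returned basis satisfies

$$z_j(\mathcal B',\hat c)\ge-\frac{z_j(\mathcal B',w)}{6K}\ge-\frac12\qquad\text{for all }j.$$

Hence the dual violation is at least halved.

For a pivot with entering variable $j$ at parameter $\mu<6K$, let $\nu=-z_j(\mathcal B',\hat c)>0$. Then $\mu\nu=z_j(\mathcal B',w)\le3K$. Let $S$ be the sum of $1/(\mu\nu)$ over all pivots of the round. We claim that

$$\mathbb E\,S\le2nK\ln(6K). \tag{8}$$

Let $V$ be the space of vectors that vanish on $\mathcal B$, and let $\varphi$ be the density of $w$ on $V$. It is Lipschitz, has compact support, and satisfies $\int\|\nabla\varphi\|_1=2(n-m)\le2n$.

Fix a feasible basis $\mathcal B'$. Every $v\in V$ differs from $z(\mathcal B',v)$ by a vector in the row space of $A$. Applying $z(\mathcal B,\cdot)$ gives

$$v=\sum_{j\notin\mathcal B'}z_j(\mathcal B',v)\,p_j,\qquad p_j=z(\mathcal B,e_j),\qquad\|p_j\|_\infty\le\kappa.$$

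So the nonbasic reduced costs at $\mathcal B'$ are linear coordinates on $V$. In these coordinates, let $\psi$ be the density of $w$, and let $\bar c$ represent $\hat c$.

Let $Q(\mathcal B')\subseteq V$ be the cone on which all these coordinates are nonnegative. Objectives in its interior have the vertex of $\mathcal B'$ as their unique optimum. By nondegeneracy, the cones of different feasible bases have disjoint interiors.

Fix $j\notin\mathcal B'$ with $\nu=-\bar c_j>0$. Variable $j$ can enter $\mathcal B'$ only if the coordinate vector of $w$ equals $\zeta-\mu\bar c$ for some $\mu\in[1,6K]$ and some $\zeta\ge0$ with $\zeta_j=0$. This parametrization has Jacobian $\nu$. The expected contribution of the pair $(\mathcal B',j)$ to $S$ is therefore at most

$$\int_1^{6K}\frac1\mu\int_{\zeta\ge0,\ \zeta_j=0}\psi(\zeta-\mu\bar c)\,d\zeta\,d\mu.$$

By the fundamental theorem of calculus in coordinate $j$, the inner integral is at most

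$$\int_{\zeta\ge0}|\partial_j\psi(\zeta-\mu\bar c)|\,d\zeta
=\int_{Q(\mathcal B')}|p_j^\mathsf{T}\nabla\varphi(v-\mu\hat c)|\,dv
\le\kappa\int_{Q(\mathcal B')}\|\nabla\varphi(v-\mu\hat c)\|_1\,dv.$$

Summing over $j$ and $\mathcal B'$ gives at most $n\kappa\cdot2n=2nK$. Integration over $\mu$ proves (8).

By Markov's inequality, $S\le4nK\ln(6K)$ with probability at least $1/2$. In that event the round has at most $3KS\le\Lambda/2$ pivots, and each of them satisfies

$$\nu\ge\frac1{\mu S}>\frac1{6KS}\ge\frac1\Lambda\ge\epsilon.$$

Its entering violation in (1) is $\nu\delta(\mathcal B)>\epsilon\delta(\mathcal B)$. Choosing such a $w$ in every round produces an $\epsilon$-refinement path.

**The number of rounds.** Let $\mathcal B$ and $\mathcal B'$ be feasible bases with $\delta(\mathcal B)=\delta>0$ and $\delta(\mathcal B')\le\delta'<\delta/(2K^2)$. We show that some $i\in\mathcal B$ belongs to no feasible basis of dual violation at most $\delta'$.

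Choose $g=g(\mathcal B,j)$ with $c^\mathsf{T}g=-\delta$, and let $z'=z(\mathcal B')$. Since $z'^\mathsf{T}g=c^\mathsf{T}g$,

$$\sum_{i:\,g_i<0}z_i'|g_i|\ge\delta-K\delta'>0.$$

Hence some $i\in\mathcal B$ has $z_i'\ge\delta/K-\delta'>0$.

Suppose that $i$ lies in a feasible basis $\mathcal B''$ with $\delta(\mathcal B'')\le\delta'$. The two basic solutions satisfy $x_i''>0=x_i'$. Every kernel vector is a sum of support-minimal kernel vectors whose signs agree with its own (the conformal circuit decomposition; see Ekbatani et al. 2021). Applied to $x''-x'$, this yields such a vector $h$, which we scale so that $h_i=1$. Its support without $i$ extends to a basis, so $\|h\|_1\le K$.

If $h_k<0$, then $x_k'>0$ and $z_k'=0$. If $h_k>0$, then $x_k''>0$ and $z_k(\mathcal B'')=0$. Therefore

$$\delta/K-K\delta'\ \le\ z'^\mathsf{T}h\ =\ c^\mathsf{T}h\ =\ z(\mathcal B'')^\mathsf{T}h\ \le\ K\delta'.$$

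This contradicts the choice of $\delta'$.

Now divide the rounds into blocks of length $\lfloor\log_2(2K^2)\rfloor+1$. The first basis of each completed block contains an index that is absent from the first basis of every later block. There are thus at most $n$ completed blocks. This gives $O(n\log(n\kappa))$ rounds of at most $\Lambda/2$ pivots each. □

### A.7 Corollary 5.2

The first statement follows from Theorem 5.1. For the second, take $q=d^k$ with a fixed integer $k\ge1$, and let $d$ grow. In both constructions, $n$ and $\kappa$ are then polynomial in $d$, while the paths have at least $2^d$ pivots.

If $\chi_2<1/2$, use Theorem 3.5 with $\epsilon=2/q$ and $k(1-2\chi_2)>\chi_1$. Then $n^{\chi_1}\kappa^{\chi_2}=O(d^{\chi_1+2k\chi_2})=o(1/\epsilon)$.

If $\chi_1<1$, use Theorem 4.1 with $\epsilon=1/q$ and $k>(k+1)\chi_1$. Then $\kappa=1$ and $n^{\chi_1}=O(d^{(k+1)\chi_1})=o(1/\epsilon)$.

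In either case, for any constant $C$, the condition on $\epsilon$ holds for all large $d$, but no path of polynomial length exists. □
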